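# Distributed Regression with Unknown Variances and Subsets Smaller than the Dimension: Sharp Oracle Bounds for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsets of distributed data often have different error variances. A subset with fewer observations than regressors has no residual degrees of freedom from which to estimate its own. We propose a polynomial-time averaging estimator for this situation. We assume Gaussian covariates with a common unknown covariance matrix, errors independent of the covariates, and a dimension at least polylogarithmic in the total sample size. The subset sizes and the variances are unrestricted. For Gaussian errors, the prediction loss is with high probability at most the risk of generalized least squares with known variances, after two observations are deleted from each subset and the dimension is enlarged by a small fraction. No estimator can replace two by a smaller number uniformly over the variances. We also obtain a bound for arbitrary error vectors, exact recovery when enough subsets are noiseless, and a ridge counterpart for isotropic covariates and Gaussian random coefficients of known variance.

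**Keywords:** Distributed data, generalized least squares, heteroscedasticity, James–Stein shrinkage, model averaging, ridge regression.

## 1. Introduction

Large data sets are often assembled from sources of unequal quality. If the error variance of each source is known, generalized least squares (GLS), or its ridge version, gives the right way to combine them. In practice the variances are unknown. When there are many small sources and many regressors, the variances must be learned from the same fit that they are meant to improve.

Weighted averaging is a standard way of combining data subsets. Dobriban and Sheng (2020) found the optimal scalar weights for local ridge estimators in high dimensions. Zhang, Wan, Zou and You, following Hansen (2007), chose the weights by a global Mallows criterion and allowed the error variance to change across subsets. They proved asymptotic optimality among convex combinations of the local estimators. With estimated variances, their result requires comparable subset sizes and vanishing local leverages. Their numerical work compares the method with full-data feasible GLS. This raises the question studied here: how close can one come to GLS with *known* variances when the subsets are too small to be fitted separately?

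The question is classical in fixed dimension. For a common mean, the estimating equation of Bartlett (1936) and Neyman and Scott (1948) uses a group of size $N_k$ as efficiently as $N_k-2$ observations of known variance. Fuller and Rao (1978), Carroll and Cline (1988), Chen and Shao (1993) and Hooper (1993) studied regression with many small groups and a fixed number of regressors. Kurata and Kariya (1996) gave finite-sample bounds for feasible GLS based on within-group variance estimators.

More recent work allows arbitrary variances. Compton and Valiant (2024) obtained near-optimal rates for a common mean, and showed that two coordinates sharing a variance already permit rates comparable to those with known variances. Compton and Schramm (2026) considered regression with $p$ sub-Gaussian covariates and a separate variance for each of $N$ observations. Their polynomial-time estimator recovers the coefficients from about $p^{3/4}N^{1/4}$ noiseless observations, up to logarithmic factors. They give statistical-query evidence that this many are needed for efficient recovery.

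The main purpose of this paper is to show that, for Gaussian designs, the classical cost of two observations per group remains the exact worst-case cost in high dimensions. This holds even though every group may have size three while $p$ is proportional to $N$. Apart from a polylogarithmic lower bound on $p$, we need no condition on the number of subsets, their sizes, the leverages or the range of the variances. In particular, the computational gap conjectured for single observations closes, up to a constant factor, when observations come in triples.

Our method draws on approximate message passing (Bayati and Montanari, 2011; Donoho and Montanari, 2016; Rangan et al., 2019) and on the conditioning argument of Bolthausen (2014). Donoho et al. (2013) introduced block James–Stein shrinkage into message passing, and a cost of two per block appears in their bound on the asymptotic threshold for block-sparse recovery; see also Dey and Donoho (2025). State evolution of this kind suggests our risk formula. It concerns a fixed number of iterations, however, which is not enough for a bound uniform over the variances. Li and Wei (2022) treat growing numbers of iterations in spiked models by controlling the propagation of errors. We prevent propagation by recalibrating every step with artificial regressors, a device related to those of Wu et al. (2007) and Ward (2009). A further elimination step removes all dependence on the range of the variances.

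Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Estimation and Averaging

### 2.1. Model framework

The data consist of $K$ subsets satisfying

$$Y_k=X_k\beta+\varepsilon_k,\qquad k=1,\dots,K,\tag{1}$$

where $X_k$ is $N_k\times p$ and $N=\sum_kN_k$. The rows of the design have covariance matrix $\Sigma$. We use the prediction loss

$$L(b)=(b-\beta)^\top\Sigma(b-\beta).$$

Write $\nu_k=\max(N_k-2,0)$. For a vector $y$ with blocks $y_k\in\mathbb R^{N_k}$ and for $\tau>0$, define $\psi_\tau(y)$ blockwise by

$$\psi_\tau(y)_k=\min\{1,\nu_k\tau/\|y_k\|^2\}\,y_k.\tag{2}$$

Thus $y_k-\psi_\tau(y)_k$ is the positive-part James–Stein estimator at noise variance $\tau$.

The only tuning constant is an accuracy parameter $\delta$. Set

$$q=\lceil\delta p/8\rceil,\qquad \bar p=p+q,\qquad T=\lceil150\,\delta^{-1}\log N\rceil.$$

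### 2.2. Weight choice criterion

Let $S$ be a collection of subsets with $n$ rows in total. When $S$ is fixed, $X$, $Y$ and $\varepsilon$ denote the corresponding stacked quantities. Generate an independent $n\times q$ standard Gaussian matrix $Z$. Let $P_X$ and $P$ be the orthogonal projections onto the columns of $X$ and of $(X,Z)$, and put $P_1=P-P_X$.

We combine least squares fits to working responses $U=(u_0,\dots,u_t)$, where $u_0=Y$. The weights $W=(1,w_1,\dots,w_t)^\top$ minimize

$$\mathcal C(W)=\frac{\bar p}{q(n-\bar p)}\|P_1UW\|^2.\tag{3}$$

Like the Mallows criterion, (3) is an observable estimate of a loss. Since $P_1X\beta=0$, the vector $P_1UW$ is the projection of the error $PUW-X\beta$ onto a random $q$-dimensional subspace of the range of $P$. Hence $\mathcal C(W)$ estimates $\|PUW-X\beta\|^2/(n-\bar p)$.

### 2.3. Algorithms

All QR factorizations below have triangular factors with positive diagonal.

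**Algorithm 1: One run on a collection $S$.**

*Initialization.* Draw $Z$ and set $u_0=Y$. If $(I-P)Y=0$, return the least squares estimator with $\hat\mu=Y$ and $\hat\tau=0$. Otherwise perform the following steps for $t=0,\dots,T$, omitting Steps 2 and 3 when $t=T$.

*Step 1.* Let $\hat W$ minimize (3). Set $\hat\tau=\mathcal C(\hat W)$ and $\hat\mu=PU\hat W$.

*Step 2.* Let $H$ be the orthonormal factor of $(I-P)U$, and let $R_1$ be the triangular factor of $P_1U$. Form the corrected residual

$$r=Y-\hat\mu+\frac{\bar p}{\sqrt{q(n-\bar p)}}\,HR_1\hat W.\tag{4}$$

*Step 3.* Set $u_{t+1}=\psi_{\hat\tau}(r)+\sqrt{\hat\tau/n}\,\zeta_{t+1}$, where $\zeta_{t+1}$ is an independent uniform unit vector.

*Output.* Return the final $\hat\mu$ and $\hat\tau$, together with $\hat\beta_S=(X^\top X)^{-1}X^\top\hat\mu$.

The correction in (4) makes $r$ behave like $\varepsilon$ plus independent $N(0,\hat\tau I)$ noise. The vectors $\zeta_t$ serve only to keep the factorizations nondegenerate.

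**Algorithm 2: The estimator $\hat\beta$.**

Start with $S=\{k:N_k\ge3\}$. Repeat the following steps while $S$ has at least $(1+\delta/2)p$ rows.

*Step 1.* Run Algorithm 1 and record $(\hat\beta_S,\hat\tau)$. Put $\hat M=\max_{k\in S}\|Y_k-\hat\mu_k\|$.

*Step 2.* Stop if $\hat\tau=0$ or $\hat\tau>N^{-12}\hat M^2$.

*Step 3.* Draw $\rho$ uniformly from $[\hat M/4,\hat M/2]$. Keep only those $k\in S$ with $\|Y_k-\hat\mu_k\|\le\rho$.

*Output.* Return the recorded estimator with the smallest $\hat\tau$, or zero if there is no record.

There are at most $K$ runs. The number of real arithmetic operations and random draws is therefore polynomial in $N$ and $1/\delta$, whatever the variances are. Within a run, the subsets interact only through sums of cross-products. We make no claim that the amount of communication is optimal.

## 3. Theoretical Results

### 3.1. Oracle bounds

Consider the following conditions.

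**Condition 1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite and unknown. The error vector $\varepsilon$ is independent of $X$.

**Condition 2.** $0<\delta\le1/20$ and $p\ge C_0\delta^{-6}(\log N)^4$, where $C_0$ is a sufficiently large absolute constant.

**Condition 3.** The $\varepsilon_k$ are independent $N(0,\sigma_k^2I_{N_k})$ vectors with unknown $\sigma_k\ge0$.

Condition 1 allows arbitrary multicollinearity, but it requires a common Gaussian design. Condition 2 permits $\delta\to0$ whenever $\log N=o(p^{1/4})$. Condition 3 is the groupwise heteroscedastic model and is not needed for our first theorem.

For independent standard Gaussian vectors $z_k\in\mathbb R^{N_k}$, define

$$d_\varepsilon(\tau)=\sum_{k:N_k\ge3}\nu_k^2\,\mathbf E_z\frac{\tau}{\|\varepsilon_k+\sqrt\tau z_k\|^2},\qquad d(\tau)=\sum_{k=1}^K\frac{\nu_k\tau}{\sigma_k^2+\tau}.$$

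Both functions are nondecreasing. Let

$$\mathcal E_\varepsilon(x)=\inf\{\tau>0:d_\varepsilon(\tau)\ge x\},\qquad \mathcal E(x)=\inf\{\tau>0:d(\tau)\ge x\},$$

with $\inf\emptyset=\infty$. Inequality (A.1) below shows that $d_\varepsilon$ is at least the function $d$ evaluated with $\sigma_k^2=\|\varepsilon_k\|^2/\nu_k$.

**Theorem 1.** *Assume Conditions 1 and 2. For every $\beta$ and every value of $\varepsilon$, with conditional probability at least $1-1/N$,*

$$L(\hat\beta)\le(1+\delta)\,\mathcal E_\varepsilon\{(1+\delta)p\}.$$

*Proof.* See the Appendix. □

Theorem 1 requires no moments, symmetry or independence among the errors. To compare with an oracle, let $\tilde X_k$ be independent $\nu_k\times p'$ standard Gaussian matrices. For positive variances define

$$\mathcal R_\lambda(p')=\mathbf E\,tr\Big(\sum_k\sigma_k^{-2}\tilde X_k^\top\tilde X_k+\lambda I_{p'}\Big)^{-1},$$

taken to be infinite if the matrix is singular. Then $\mathcal R_0(p')$ is the exact prediction risk of GLS with known variances and $p'$ Gaussian regressors, after two observations are deleted from each subset.

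**Theorem 2.** *Assume Conditions 1–3. With probability at least $1-19/(\delta^2p)$,*

$$L(\hat\beta)\le\mathcal E\{(1+5\delta)p\}.\tag{5}$$

*If all $\sigma_k>0$, the right side is at most $\mathcal R_0(\lceil(1+5\delta)p\rceil+1)$.*

*Proof.* See the Appendix. □

We next consider ridge regression, where $p$ may exceed $N$. Suppose that $\Sigma=I$ and that $\beta\sim N(0,\lambda^{-1}I_p)$ is independent of $(X,\varepsilon)$, with $\lambda>0$ known. Then $\mathcal R_\lambda(p)$ is the risk of the optimally weighted ridge estimator with known variances, again after two deletions per subset.

We encode the penalty as an artificial subset. Let $N_0=\lceil p/\delta^2\rceil$ and $\kappa=(\sqrt{N_0}+2\sqrt p)^2$. Draw an $N_0\times p$ standard Gaussian matrix $X_0$, and then draw

$$Y_0\sim N\{0,\lambda^{-1}(\kappa I-X_0X_0^\top)\}.$$

Set $Y_0=0$ if $\|X_0\|^2>\kappa$. Let $\hat\beta^{R}$ be the output of Algorithm 2 on the $K+1$ subsets.

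**Theorem 3.** *In this isotropic random-coefficient model, assume Conditions 1–3, with all $\sigma_k>0$ and with $N+N_0$ in place of $N$. With probability at least $1-20/(\delta^2p)$,*

$$L(\hat\beta^{R})\le\mathcal R_\lambda(p)+20\,\delta\,\mathbf E\|\beta\|^2.$$

*Proof.* See the Appendix. □

### 3.2. Sharpness

Let $\mathcal E_c$ denote the function $\mathcal E$ with every $\nu_k$ replaced by $c$.

**Theorem 4.** *Fix an integer $m\ge1$ and a real number $c>\max(m-2,0)$. There are positive constants $\delta_0$, $B$ and $K_0$, depending only on $(m,c)$, with the following property. Suppose that Conditions 1 and 3 hold, $\Sigma=I$, all $N_k=m$ and $K\ge K_0p$. Then every estimator $\tilde\beta$, possibly randomized, satisfies*

$$\sup_{\beta\in\mathbb R^p,\ \sigma_1^2,\dots,\sigma_K^2\in[1,B]}\mathbf P\big[L(\tilde\beta)>\mathcal E_c\{(1+\delta_0)p\}\big]\ge\delta_0.$$

*Proof.* See the Appendix. □

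For $m\ge3$, the number $N_k-2$ in (5) therefore cannot be increased, even with unlimited computation. This already holds with $N$ proportional to $p$. For $m\le2$, no fixed fraction of the oracle information can be guaranteed. Theorem 4 is a worst-case statement, and particular variance configurations can be easier.

## 4. Examples

Conditions 1 and 2 are assumed in this section.

**Exact recovery.** Suppose that the subsets with $\varepsilon_k=0$ satisfy $\sum\nu_k\ge(1+\delta)p$. They need not be identified, and the other errors may be arbitrary. Theorem 1 gives $\hat\beta=\beta$ with probability at least $1-1/N$. For subsets of size three, about $3(1+\delta)p$ noiseless observations suffice. This count does not grow with $N$, in contrast to the count $p^{3/4}N^{1/4}$ for single observations.

**A few reliable subsets.** Under Condition 3, suppose that $s$ unidentified subsets of size $m\ge3$ have variance at most one. Put $p'=(1+5\delta)p$ and assume $(m-2)s>p'$. Then (5) gives

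$$L(\hat\beta)\le\frac{p'}{(m-2)s-p'}.$$

Least squares on those $s$ subsets, if they were identified and had unit variance, would have risk $p/(ms-p-1)$.

**Growing subsets.** Under Condition 3, suppose that all $N_k\ge m\ge3$. Then $\nu_k\ge(1-2/m)N_k$. So (5) is at most the known-variance function, defined with $N_k$ in place of $\nu_k$, evaluated at $(1+5\delta)pm/(m-2)$. In this sense the cost of unknown variances vanishes as $m\to\infty$ and $\delta\to0$, however slowly $m$ grows relative to $p$.

## 5. Concluding remarks

Under a common Gaussian design, unknown subset variances cost two observations per subset in the worst case, up to a small enlargement of the dimension. This cost is attained in polynomial time, even when no subset can be fitted on its own.

The proof uses rotational invariance of the design. It does not cover non-Gaussian covariates or subset-specific covariance matrices. The ridge result needs isotropy and a known signal strength. The enlargement of $p$ in (5) can matter near an interpolation threshold, where the oracle risk itself changes sharply. The constants and the exponents in Condition 2 have not been optimized, and we have not studied numerical performance.

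## Appendix A. Proofs

The symbols $C$ and $O(\cdot)$ refer to absolute constants that do not depend on $C_0$. Matrix norms are operator norms unless marked otherwise. Put

$$\eta=T\sqrt{\log N/q},\qquad \eta_1=\eta\sqrt T.$$

Condition 2 gives $\eta_1\le C\delta C_0^{-1/2}$. We take $C_0$ so large that every term $C\eta_1$ below is at most $\delta/100$. We also use

$$T/q\le\eta,\qquad T\le\eta\sqrt p,\qquad T\log N\le\eta_1\sqrt p,\qquad q\le\delta p/7.$$

Theorems 1 and 2 are trivial unless $N>p$, so $N$ may be assumed large.

By the Poisson representation of the noncentral chi-square law, the $k$th term of $d_\varepsilon(\tau)$ equals $\nu_k^2\mathbf E(\nu_k+2J)^{-1}$, where $J$ is Poisson with mean $\|\varepsilon_k\|^2/(2\tau)$. The term is therefore nondecreasing in $\tau$. Jensen's inequality and $\mathbf E(1+J)^{-1}\le1/\mathbf EJ$ give

$$\frac{\nu_k^2\tau}{\nu_k\tau+\|\varepsilon_k\|^2}\le\nu_k^2\,\mathbf E(\nu_k+2J)^{-1}\le\min\Big\{\nu_k,\frac{2\nu_k^2\tau}{\|\varepsilon_k\|^2}\Big\}.\tag{A.1}$$

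### Preliminary lemmas

Condition on $\varepsilon$. Fix a collection $S$ of subsets of size at least three, with $n\ge(1+\delta/2)p$ rows and with $\varepsilon\ne0$ on $S$. Then $n-\bar p\ge q$. Write $\gamma=\bar p/n$, and let $d_S$ be the part of $d_\varepsilon$ contributed by $S$.

For a block $y_k$, put $\ell_k=\min(1,\nu_k\tau/\|y_k\|^2)$. Almost everywhere, the Jacobian of the $k$th block of (2) has norm $\ell_k$. Also $\|\psi_\tau(y)_k\|^2\le\nu_k\ell_k\tau$. We have

$$\|\psi_\tau(y+\xi)_k-\psi_\tau(y)_k\|\le4\sqrt{\ell_k}\,\|\xi_k\|.\tag{A.2}$$

If $\ell_k=1$ or $\|\xi_k\|\le\|y_k\|/2$, this follows by integrating the Jacobian along the segment. Otherwise the left side is at most $2\sqrt{\nu_k\tau}=2\sqrt{\ell_k}\|y_k\|\le4\sqrt{\ell_k}\|\xi_k\|$.

**Lemma 1.** *Let $G$ be an $n\times(T+1)$ standard Gaussian matrix. Fix $\theta\ne0$, put $\tau=\|\theta\|^2$, and suppose that $d=d_S(\tau)\ge p$. Set $y=\varepsilon+G\theta$, $\psi=\psi_\tau(y)$ and $x=20(T+1)\log N$. With probability at least $1-3e^{-x}$, we have $\sum_k\nu_k\ell_k\le Cd$, and there is a number $\phi\ge d/3$ such that*

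$$\|\psi\|\le(1+C\eta_1)\phi\sqrt{\tau/d},\qquad \|G^\top\psi-\phi\theta\|\le C\eta_1d\sqrt\tau.$$

*Proof.* By scaling, take $\tau=1$, so that $z=G\theta$ is standard Gaussian. Let $\Lambda=\sum_k\nu_k\ell_k$. Then $\|\psi\|^2\le\Lambda$ and $\mathbf E\Lambda\le d$. Each function $\sqrt{\nu_k\ell_k}=\min(\sqrt{\nu_k},\nu_k/\|y_k\|)$ is 1-Lipschitz in $z_k$, so $\sqrt\Lambda$ is 1-Lipschitz in $z$. Since $x\le p\le d$, Gaussian concentration gives $\|\sqrt\Lambda\|_{L^{2x}}\le C\sqrt d$. It also gives $\Lambda\le Cd$ outside probability $e^{-x}$.

Put $\phi=z^\top\psi$ and

$$\Phi=2\phi-\|\psi\|^2=\|z\|^2-\|y-\psi-\varepsilon\|^2.$$

The James–Stein estimator of $\varepsilon_k$ has risk $N_k-\nu_k^2\mathbf E\|y_k\|^{-2}$, and its positive part has no larger risk (Lehmann and Casella, 1998, Section 5.5). Hence $\mathbf E\Phi\ge d$.

The Jacobian bound gives

$$\|\nabla\Phi\|\le C\sqrt\Lambda\,\big(1+\max_k\|z_k\|/\sqrt{\nu_k}\big).$$

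Because $x\ge\log N$, the maximum has $L^{2x}$ norm at most $C\sqrt x$. The Gaussian inequality of Pisier (1986) states that $\|\Phi-\mathbf E\Phi\|_{L^x}\le C\sqrt x\,\big\|\|\nabla\Phi\|\big\|_{L^x}$ for locally Lipschitz $\Phi$ and $x\ge2$. Its right side is here at most $Cx\sqrt d\le C\eta_1d$. By Markov's inequality, outside probability $e^{-x}$,

$$\Phi\ge d':=(1-C\eta_1)d.$$

It follows that $\phi\ge d/3$ and $\|\psi\|^2\le2\phi-d'\le\phi^2/d'$.

Finally, given $z$, the vector $G^\top\psi-\phi\theta$ is Gaussian on $\theta^\perp$ with variance $\|\psi\|^2$ in each direction. Outside probability $e^{-x}$, its norm is at most $C\sqrt x\|\psi\|\le C\eta_1d$. □

We now analyze Algorithm 1. Its loss is invariant under changes of basis for $\beta$, so take $\Sigma=I$. In the analysis we replace the column $u_0=Y$ by $u_0=\varepsilon$. This leaves $(I-P)U$ and $P_1U$ unchanged, and gives

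$$e:=\hat\mu-X\beta=PU\hat W,\qquad Y-\hat\mu=\varepsilon-e.$$

Thus $e$ and the working responses depend on the design only through $P$ and $P_1$.

Because of the $\zeta_t$, the matrices $PU$, $(I-P)U$ and $P_1U$ have full column rank almost surely. For the final matrix $U$, let $PU=VR_P$ be a QR factorization. Denote the columns of $V$ and $H$ by $v_j$ and $h_j$. The factors at an earlier step consist of the leading columns or leading blocks of the final factors.

**Lemma 2.** *Let $a_j$ be the unit vector along the component of $u_j$ orthogonal to $\mathcal H_j=\mathrm{span}\{v_i,h_i:i<j\}$. Then $a_j=c_jv_j+s_jh_j$ with $c_j,s_j>0$ and $c_j^2+s_j^2=1$. Put*

$$b_j=s_jv_j-c_jh_j,\qquad B=(b_0,\dots,b_T),\qquad \Theta=\sqrt{\bar p/q}\,R_1R_P^{-1}.$$

*On an enlarged probability space there is a standard Gaussian matrix $G$, with row blocks $G_k$, such that with probability at least $1-N^{-4}$, for all $j$ and $k$,*

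$$\|\Theta-I\|\le C\eta,\qquad c_j^2=\gamma\{1+O(\eta)\},\qquad s_j^2=(1-\gamma)\{1+O(\eta)\},$$

$$\|G-\sqrt nB\|\le CT,\qquad \|G_k\|\le C\sqrt{\nu_kT},\qquad \|G\|\le3\sqrt n.$$

*Proof.* The projection $P$ is uniformly distributed among those of rank $\bar p$. Given $P$, we can write $P_1=\Gamma^\top\Pi\Gamma$. Here $\Gamma$ is a uniform isometry from the range of $P$ onto $\mathbb R^{\bar p}$, and $\Pi$ is a coordinate projection of rank $q$. Put $F=\Gamma V$. Then $\Theta$ is upper triangular with positive diagonal, and

$$\Theta^\top\Theta=(\bar p/q)F^\top\Pi F.\tag{A.3}$$

First condition on $P$ and all $\zeta_j$. By (A.3) and the algorithm, $v_{t+1}$ is determined by $\Gamma v_0,\dots,\Gamma v_t$. Given these images, $\Gamma$ is uniform among the isometries that produce them. Hence $\Gamma v_{t+1}$ is a uniform unit vector orthogonal to them. It follows that $F$ is a uniform orthonormal frame, independent of $P$ and the $\zeta_j$.

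Apply chi-square tail bounds to the columns of $F$ and to their normalized pairwise sums and differences. Outside probability $N^{-6}$, every entry of $\Delta=\Theta^\top\Theta-I$ is $O(\sqrt{\log N/q})$. Thus $\|\Delta\|_F\le C\eta$. Using $\Theta_{jj}\ge1+\log\Theta_{jj}$, we obtain

$$\|\Theta-I\|_F^2\le tr\,\Delta-\log\det(I+\Delta)\le\|\Delta\|_F^2.$$

Next condition on $F$ and the $\zeta_j$. The projection $P$ is still uniform, and $u_j$ is determined by $Pu_0,\dots,Pu_{j-1}$. We claim that, given these vectors, the restriction of $P$ to $\mathcal H_j^\perp$ is a uniform projection of rank $\bar p-j$ in dimension $n-2j$. This is true for $j=0$.

Suppose that it holds for $j$. The space $\mathcal H_j$ is $P$-invariant, so $Pa_j=c_jv_j$ and $(I-P)a_j=s_jh_j$. The variable $c_j^2$ has the Beta$\{(\bar p-j)/2,(n-\bar p-j)/2\}$ law. By invariance under rotations fixing $\mathcal H_j$ and $a_j$, the vector $b_j$ is independent of $c_j$ and uniform on the unit sphere of $(\mathcal H_j+\mathbb Ra_j)^\perp$. Invariance under rotations that also fix $b_j$ proves the claim for $j+1$.

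Multiply $b_j$ by an independent chi variable with $n-2j-1$ degrees of freedom. Add an independent standard Gaussian vector in $\mathcal H_j+\mathbb Ra_j$, and call the result $g_j$. Given the past, $g_j$ is standard Gaussian in $\mathbb R^n$. Hence $G=(g_0,\dots,g_T)$ is a standard Gaussian matrix.

Outside probability $N^{-6}$, chi-square tail bounds give the estimates of $c_j^2$ and $s_j^2$, and also $\|g_j-\sqrt nb_j\|\le C\sqrt T$ for all $j$. The remaining assertions follow from the standard bound that an $i\times j$ Gaussian matrix has norm at most $\sqrt i+\sqrt j+u$ outside probability $e^{-u^2/2}$. □

**Lemma 3.** *Let $M=\max_{k\in S}\|\varepsilon_k\|$. With probability at least $1-N^{-3}$, the output of Algorithm 1 satisfies*

$$\|e\|^2\le2N\hat\tau,\qquad L(\hat\beta_S)\le(1+C\eta)\hat\tau,\tag{A.4}$$

*and, for every $\tau^\circ>0$ with $d_S(\tau^\circ)\ge(1+\delta/2)p$,*

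$$\hat\tau\le(1+C\eta)\max(\tau^\circ,N^{-14}M^2).\tag{A.5}$$

*Proof.* Take a net of mesh $N^{-9}M$ in the ball of radius $NM$ in $\mathbb R^{T+1}$, with at most $(3N^{10})^{T+1}$ points. Outside probability $2N^{-4}$, Lemma 2 holds and Lemma 1 holds at every nonzero net point with $d_S(\|\theta\|^2)\ge p$. We work on this event.

*Step 1: the criterion.* At step $t$, let $e_t^*$ be the shortest vector in $Pu_0+\mathrm{span}(Pu_1,\dots,Pu_t)$. Put $\tau_t^*=\|e_t^*\|^2/(n-\bar p)$. This sequence is nonincreasing, and $\tau_0^*\le NM^2$. Lemma 2 gives

$$\mathcal C(W)=\{1+O(\eta)\}\|PUW\|^2/(n-\bar p)$$

simultaneously for all $W$. Therefore $\hat\tau$ and $\|e\|^2/(n-\bar p)$ both equal $\{1+O(\eta)\}\tau_t^*$. This proves the first part of (A.4).

For the second part, write $X=QX'$, where $Q$ is an orthonormal basis chosen as a function of $P_X$. Given $P_X$, $P$ and the $\zeta_j$, the matrix $X'X'^\top$ is Wishart with $n$ degrees of freedom and identity scale. Indeed, it has the eigenvalues of $X^\top X$ and is orthogonally invariant. Consequently

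$$L(\hat\beta_S)=e^\top Q(X'X'^\top)^{-1}Q^\top e$$

has the conditional law of $\|P_Xe\|^2/\chi^2_{n-p+1}$. A chi-square tail bound completes (A.4), with further failure probability at most $N^{-4}$.

To prove (A.5), it suffices to show that, for $t<T$,

$$\tau_{t+1}^*\le(1-\delta/10)\tau_t^*\quad\text{whenever}\quad\tau_t^*\ge\max\{(1+C\eta)\tau^\circ,N^{-14}M^2\}.\tag{A.6}$$

This is enough because $(1-\delta/10)^T\le N^{-15}$. Fix such a $t$. In what follows, $V$, $H$, $B$ and $\Theta$ are restricted to indices $0,\dots,t$.

*Step 2: the corrected residual.* Write $e=V\alpha$, $D_c=\mathrm{diag}(c_j)$ and $D_s=\mathrm{diag}(s_j)$. Since $v_j=(b_j+c_jh_j)/s_j$, equation (4) becomes

$$r=\varepsilon-BD_s^{-1}\alpha+H\big\{\sqrt{\gamma/(1-\gamma)}\,\Theta-D_cD_s^{-1}\big\}\alpha.$$

By Lemma 2, the last term has norm at most $C\eta\sqrt{p\hat\tau}$.

Put $\theta_t=-D_s^{-1}\alpha/\sqrt n$, so that $\|\theta_t\|^2=\{1+O(\eta)\}\tau_t^*$. Pad $\theta_t$ with zeros, and choose a net point $\theta$ within distance $2N^{-2}\|\theta_t\|$ of it. Set $\tau=\|\theta\|^2$ and $y=\varepsilon+G\theta$. Lemma 2 gives

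$$r=y+\xi,\qquad \|\xi\|\le C\eta\sqrt{p\tau},\qquad \hat\tau/\tau=1+O(\eta).$$

With a sufficiently large constant in (A.6), we have $\tau\ge\tau^\circ$. Hence

$$d:=d_S(\tau)\ge(1+\delta/2)p\ge(1+\delta/4)\bar p.$$

Let $\psi$, $\ell_k$ and $\phi$ be as in Lemma 1 at the point $\theta$.

*Step 3: the new working response.* Put $u=(\tau/\hat\tau)u_{t+1}$. This rescaling does not change the span of the working responses. Let $\Delta=(\tau/\hat\tau)\psi_{\hat\tau}(r)-\psi$.

The $k$th block of $(\tau/\hat\tau)\psi_{\hat\tau}(y)-\psi$ vanishes unless $\ell_k\ge1/2$. In that case its norm is at most $C\eta\sqrt{\nu_k\tau}$. Together with (A.2), this gives

$$\|\Delta_k\|\le C\sqrt{\ell_k}\,\big(\|\xi_k\|+\eta\sqrt{\nu_k\ell_k\tau}\big).$$

Since $\sum_k\nu_k\ell_k\le Cd$, the Cauchy–Schwarz inequality yields

$$\|\Delta\|\le C\eta\sqrt{d\tau},\qquad \|G^\top\Delta\|\le\sum_k\|G_k\|\|\Delta_k\|\le C\eta_1d\sqrt\tau.$$

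The term involving $\zeta_{t+1}$ contributes at most $C\sqrt\tau$ to both $\|u\|$ and $\|G^\top u\|$. Also $\|u\|\le C\sqrt{d\tau}$, so replacing $G$ by $\sqrt nB$ costs at most $CT\sqrt{d\tau}$. Writing $y_b=B^\top u$, we conclude from Lemma 1 that

$$\|u\|\le(1+C\eta_1)\phi\sqrt{\tau/d},\qquad \|\sqrt n\,y_b-\phi\theta_t\|\le C\eta_1\phi\sqrt\tau.\tag{A.7}$$

*Step 4: contraction.* Put $y_a=(a_0,\dots,a_t)^\top u$ and $\omega=V^\top e_t^*/\|e_t^*\|$. The vectors $a_j,b_j$ with $j\le t$ form an orthonormal basis of $\mathcal H_{t+1}$, and $v_j=c_ja_j+s_jb_j$. Modulo $\mathrm{span}(Pu_1,\dots,Pu_t)$, therefore,

$$Pu\equiv\kappa_1e_t^*/\|e_t^*\|+\kappa_2v_{t+1},$$

where

$$\kappa_1=\omega^\top(D_cy_a+D_sy_b),\qquad \kappa_2^2=c_{t+1}^2(\|u\|^2-\|y_a\|^2-\|y_b\|^2).$$

Minimizing over the coefficient of $Pu$ gives

$$\tau_{t+1}^*/\tau_t^*=\kappa_2^2/(\kappa_1^2+\kappa_2^2).\tag{A.8}$$

Define

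$$\bar c=\max_{j\le T}c_j,\qquad f_1=|\omega^\top D_sy_b|/\bar c,\qquad f_2^2=\|u\|^2-\|y_b\|^2.$$

Since $e-e_t^*$ is orthogonal to $e_t^*$, we have $|\omega^\top D_s\theta_t|=\sqrt{(1-\gamma)\tau_t^*}$. Using (A.7), Lemma 2 and $d\le n$, we obtain

$$f_1^2\ge(1-C\eta_1)\frac{1-\gamma}{\gamma}\frac{\phi^2\tau}{n},\qquad f_2^2\le\Big\{(1+C\eta_1)\frac nd-1\Big\}\frac{\phi^2\tau}{n}.$$

Because $d\ge(1+\delta/4)\bar p$, the expression in braces is at most $(1-\gamma)/\{\gamma(1+\delta/5)\}$. Hence $f_2^2/f_1^2\le1-\delta/10$.

Finally, put $f=\|y_a\|$, so that $f\le f_2<f_1$. Then $|\kappa_1|\ge\bar c(f_1-f)$ and $\kappa_2^2\le\bar c^2(f_2^2-f^2)$. By (A.8),

$$\frac{\tau_{t+1}^*}{\tau_t^*}\le\frac{f_2^2-f^2}{(f_1-f)^2+f_2^2-f^2}\le\frac{f_2^2}{f_1^2}.$$

The last inequality is equivalent to $(f_2^2-f_1f)^2\ge0$. This proves (A.6). □

### Proof of Theorem 1

Condition on $\varepsilon$. Call $S$ a level set if

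$$S=\{k:N_k\ge3,\ \|\varepsilon_k\|\le\rho\}$$

for some $\rho$. There are at most $K$ nonempty level sets, and they do not depend on $X$. Assign independent algorithmic randomness to each collection $S$ in advance. Outside probability $N^{-2}$, Lemma 3 holds for every level set with enough rows. If $\varepsilon=0$ on $S$, the run returns $\beta$ and $\hat\tau=0$, so (A.4) and (A.5) hold as well.

The first run uses a level set. Suppose that a run on a level set reaches Step 3 of Algorithm 2. Then (A.4) gives $\|e\|\le N^{-5}\hat M$. The probability that $\rho$ lies within $\|e\|$ of some $\|\varepsilon_k\|$ is at most $8N^{-4}$. If it does not, the retained collection is a strictly smaller level set, and every discarded subset satisfies

$$\|\varepsilon_k\|^2>\hat M^2/16\ge N^{12}\hat\tau/16.\tag{A.9}$$

Thus, with probability at least $1-1/N$, all runs use level sets and satisfy (A.4) and (A.5), and all discarded subsets satisfy (A.9). We work on this event.

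Let $\tau^\circ>0$ satisfy $d_\varepsilon(\tau^\circ)\ge(1+\delta)p$. Suppose that no run has $\hat\tau\le(1+C\eta)\tau^\circ$, with the constant from (A.5). By (A.1) and (A.9), the discarded subsets contribute at most $32N^{-10}\le1$ in total to $d_\varepsilon(\tau^\circ)$. So the current collection always satisfies $d_S(\tau^\circ)\ge(1+\delta/2)p$. In particular it has enough rows for another run.

For that run, (A.5) forces $0<\hat\tau\le2N^{-14}M^2$. By (A.4) we have $\hat M\ge M/2$, so the stopping rule is not met. The algorithm would then produce infinitely many strictly decreasing collections, which is impossible.

Some run therefore has $\hat\tau\le(1+C\eta)\tau^\circ$. The selected run has no larger criterion, and (A.4) gives $L(\hat\beta)\le(1+\delta)\tau^\circ$. The event does not depend on $\tau^\circ$, so we may take the infimum over $\tau^\circ$. □

### Proof of Theorem 2

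Fix $\tau>0$ and put $\rho_k=\tau/(\sigma_k^2+\tau)$. The terms of $d_\varepsilon(\tau)$ are independent. The $k$th term is a conditional expectation of a variable with the law of $\rho_k\nu_k^2/\chi^2_{\nu_k+2}$, so its mean is $\rho_k\nu_k$.

If $\nu_k\ge3$, its variance is at most $2\rho_k^2\nu_k^2/(\nu_k-2)\le6\rho_k\nu_k$. If $\nu_k\le2$, the term is at most two, so the same variance bound holds. Hence

$$\mathbf E\,d_\varepsilon(\tau)=d(\tau),\qquad \mathbf{Var}\,d_\varepsilon(\tau)\le6d(\tau).$$

Let $\tau_1>\mathcal E\{(1+5\delta)p\}$ and $\tau=\tau_1/(1+\delta)$. Then

$$d(\tau)\ge d(\tau_1)/(1+\delta)\ge(1+2\delta)p.$$

By Chebyshev's inequality, $d_\varepsilon(\tau)\ge(1+\delta)p$ outside probability $18/(\delta^2p)$. Theorem 1 then gives $L(\hat\beta)\le\tau_1$. Letting $\tau_1$ decrease to its lower limit proves (5).

For the oracle comparison we show that, if $\mathcal R=\mathcal R_\lambda(p')$ is finite, then

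$$d(\mathcal R)+\lambda\mathcal R\ge p'-1.\tag{A.10}$$

List the rows of the $\tilde X_k$ as $x_1,x_2,\dots$, with error variances $s_1,s_2,\dots$. If there are no rows, (A.10) is immediate. Otherwise add an independent row $x_0$ with $s_0=\min_is_i$. Put

$$A=\lambda I+\sum_{i\ge0}x_ix_i^\top/s_i,$$

and let $A_{-i}$ omit the $i$th term. With $y_i=x_i^\top A_{-i}^{-1}x_i$, the identity $tr(A^{-1}A)=p'$ reads

$$p'=\sum_{i\ge0}\frac{y_i}{s_i+y_i}+\lambda\,tr(A^{-1}).$$

For $i\ge1$, the matrix $A_{-i}$ is distributed as $A_{-0}$ with $s_i$ replaced by $s_0\le s_i$. Thus $\mathbf Ey_i\le\mathcal R$. Also $\mathbf E\,tr(A^{-1})\le\mathcal R$, and the term with $i=0$ is at most one. Jensen's inequality proves (A.10). Taking $\lambda=0$ and $p'=\lceil(1+5\delta)p\rceil+1$ completes the proof. □

### Proof of Theorem 3

The event $\|X_0\|^2\le\kappa$ has probability at least $1-e^{-p/2}$. Given any $X_0$ in this event, the error $\varepsilon_0=Y_0-X_0\beta$ has law $N(0,\kappa\lambda^{-1}I)$. It is independent of the other designs and errors. On the complementary event, replace $\varepsilon_0$ in the analysis by an independent vector with this law.

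The enlarged designs and errors then satisfy Conditions 1 and 3, with $\sigma_0^2=\kappa/\lambda$. The estimation error of Algorithm 2 is a function of the designs, the errors and the algorithmic randomness alone. Hence Theorem 2 applies, although $\beta$ and $\varepsilon_0$ are dependent.

Put $\mathcal R=\mathcal R_\lambda(p)\le p/\lambda$ and $\tau=\mathcal R+20\delta p/\lambda$. Then $\lambda\tau\le2p\le2\delta^2N_0$, and $\kappa\le(1+2\delta)^2N_0$. The artificial subset adds to $d(\tau)$ the amount

$$\frac{(N_0-2)\lambda\tau}{\kappa+\lambda\tau}\ge(1-5\delta)\lambda\tau\ge\lambda\mathcal R+10\delta p.$$

By (A.10), the total is at least $p-1+10\delta p\ge(1+5\delta)p$. Theorem 2 gives $L(\hat\beta^R)\le\tau$ with the stated probability. Since $\mathbf E\|\beta\|^2=p/\lambda$, the result follows. □

### Proof of Theorem 4

Let the variance $s$ have density $\varpi(s)\propto a(\log s)^2$ on $[1,B]$, where $a(t)=\sin(\pi t/\log B)$. Put $h=\mathbf E(1/s)$. For real $b>0$, let $Q=s\chi_b^2$, with the two factors independent, and define

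$$J_b=\mathbf E\big[Q\{\mathbf E(s^{-1}\mid Q)\}^2\big].$$

Then $J_m$ is the trace of the location Fisher information of the mixture of $N(0,sI_m)$.

The posterior density of $s$ is proportional to $\varpi(s)s^{-b/2}e^{-Q/(2s)}$. Integrating the derivative of $s$ times this function gives

$$Q\,\mathbf E(s^{-1}\mid Q)=\mathbf E\{b-2-4(a'/a)(\log s)\mid Q\}.$$

For $b>2$, apply Jensen's inequality and $\mathbf E(Q^{-1}\mid s)=1/\{(b-2)s\}$, and substitute $t=\log s$. This yields

$$\frac{J_b}{h}\le\frac{\int\{(b-2)a-4a'\}^2\,dt}{(b-2)\int a^2\,dt}=b-2+\frac{16\pi^2}{(b-2)\log^2B}.\tag{A.11}$$

To treat $m\le2$, let $Q'=s\chi^2_{b+2}$. Size-biasing the chi-square variable gives

$$J_b=\sup_g\mathbf E\{2Qg(Q)/s-Qg(Q)^2\}=b\sup_g\mathbf E\{2g(Q')-sg(Q')^2\}=b\,\mathbf E\frac1{\mathbf E(s\mid Q')}.$$

Reducing the degrees of freedom of $Q'$ amounts to multiplying it by an independent beta variable. By Jensen's inequality, $J_b/b$ is therefore nondecreasing in $b$. Use (A.11) with $b=m$ if $m\ge3$, and with $b=2+c/2$ otherwise. For sufficiently large $B$, we obtain $J_m\le c_1h$ for some $0<c_1<c$.

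Choose $\epsilon\in(0,1)$ so small that $c(1-\epsilon)^2\ge(c_1+\epsilon)(1+\epsilon)^2$. Draw the $\sigma_k^2$ independently from $\varpi$. Independently, draw the coordinates of $\beta$ from the density $v^{-1}\cos^2\{\pi t/(2v)\}$ on $[-v,v]$. Its Fisher information is $\pi^2/v^2$, and we choose $v$ so that this equals $\epsilon Kh$.

After the variances are integrated out, the data carry Fisher information $KJ_m$ about each coordinate of $\beta$. Project $\tilde\beta$ onto $[-v,v]^p$, which cannot increase its loss. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of each coordinate below by the reciprocal of the sum of the two informations. Hence

$$\mathbf EL(\tilde\beta)\ge r_0:=\frac{p}{Kh(c_1+\epsilon)}.$$

The projected estimator has loss at most $4v^2p=Ar_0$, where $A=4\pi^2(c_1+\epsilon)/\epsilon$. With $\tau=(1-\epsilon)r_0$, it follows that

$$\mathbf P\{L(\tilde\beta)>\tau\}\ge\epsilon/A.$$

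Take $K_0$ so large that $\tau\le\epsilon$, and that $\sum_k\sigma_k^{-2}\ge(1-\epsilon)Kh$ outside probability $\epsilon/(2A)$. On this event, since every $\sigma_k^2\ge1$,

$$\sum_k\frac{c\tau}{\sigma_k^2+\tau}\ge\frac{c\tau(1-\epsilon)Kh}{1+\epsilon}\ge(1+\epsilon)p.$$

Thus $\mathcal E_c\{(1+\epsilon)p\}\le\tau$ on this event. Averaged over the prior, the probability in the theorem is at least $\epsilon/(2A)$ for any $\delta_0\le\epsilon$. Taking $\delta_0=\min\{\epsilon,\epsilon/(2A)\}$ completes the proof. □

## References

Bartlett, M.S. The information available in small samples. Proceedings of the Cambridge Philosophical Society 1936;32:560–566.

Bayati, M., Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Transactions on Information Theory 2011;57:764–785.

Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Communications in Mathematical Physics 2014;325:333–366.

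Carroll, R.J., Cline, D.B.H. An asymptotic theory for weighted least-squares with weights estimated by replication. Biometrika 1988;75:35–43.

Chen, J., Shao, J. Iterative weighted least squares estimators. Annals of Statistics 1993;21:1071–1092.

Compton, S., Schramm, T. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402; 2026.

Compton, S., Valiant, G. Near-optimal mean estimation with unknown, heteroskedastic variances. In: Proceedings of STOC; 2024. arXiv:2312.02417.

Dey, A., Donoho, D. Optimal vector compressed sensing using James Stein shrinkage. arXiv:2505.00326; 2025.

Dobriban, E., Sheng, Y. WONDER: Weighted one-shot distributed ridge regression in high dimensions. Journal of Machine Learning Research 2020;21(66):1–52.

Donoho, D., Johnstone, I., Montanari, A. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. IEEE Transactions on Information Theory 2013;59:3396–3433.

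Donoho, D., Montanari, A. High dimensional robust M-estimation: Asymptotic variance via approximate message passing. Probability Theory and Related Fields 2016;166:935–969.

Fuller, W.A., Rao, J.N.K. Estimation for a linear regression model with unknown diagonal covariance matrix. Annals of Statistics 1978;6:1149–1158.

Gill, R.D., Levit, B.Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli 1995;1:59–79.

Hansen, B.E. Least squares model averaging. Econometrica 2007;75:1175–1189.

Hooper, P.M. Iterative weighted least squares estimation in heteroscedastic linear models. Journal of the American Statistical Association 1993;88:179–184.

Kurata, H., Kariya, T. Least upper bound for the covariance matrix of a generalized least squares estimator in regression with applications to a seemingly unrelated regression model and a heteroscedastic model. Annals of Statistics 1996;24:1547–1559.

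Lehmann, E.L., Casella, G. Theory of Point Estimation. 2nd ed. Springer; 1998.

Li, G., Wei, Y. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313; 2022.

Neyman, J., Scott, E.L. Consistent estimates based on partially consistent observations. Econometrica 1948;16:1–32.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Mathematics 1206. Springer; 1986. p. 167–241.

Rangan, S., Schniter, P., Fletcher, A.K. Vector approximate message passing. IEEE Transactions on Information Theory 2019;65:6664–6684.

Ward, R. Compressed sensing with cross validation. IEEE Transactions on Information Theory 2009;55:5773–5782.

Wu, Y., Boos, D.D., Stefanski, L.A. Controlling variable selection by the addition of pseudovariables. Journal of the American Statistical Association 2007;102:235–243.

Zhang, H., Wan, A.T.K., Zou, G., You, K. Distributed Mallows $C_L$ averaging for ridge regressions. Manuscript.
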